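# A Short Convergence Proof for Conditional Harmonic Mixing

Claude

*Autonomous unpublished manuscript*

Conditional Harmonic Mixing (CHM) assigns class distributions to the nodes of a directed graph by repeatedly averaging the predictions sent along its arcs. Burges and Platt showed that if every node can be reached from a labeled one, then the CHM equations have exactly one solution, the solution is stochastic, and Jacobi iteration finds it from any start. In this note we obtain their whole theorem from one application of the maximum principle, by comparing two runs of the iteration at two independent times. The proof uses no eigenvalues, matrix inverses, contraction estimates or fixed point theorems. It needs only the triangle inequality and elementary facts about limits.

## 1.1 Introduction

The main theorem of Burges and Platt [2006, Theorem 2] is proved there by spectral means. The authors collect the conditional probability matrices into a block matrix $N$ and show, by a two-case analysis of an eigenvector, that its spectral radius $\rho(N)$ is less than one. They deduce that $\mathbf I-N$ is invertible, and then quote a convergence theorem for matrix splittings (Golub and Van Loan [1996, Theorem 10.1.1]). We work with the iterates directly, so that none of these stages is needed.

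### 1.1.1 Comparing Two Runs: Motivation

Uniqueness is the easy part of the theorem. The distance between two solutions is zero at the labeled nodes, and elsewhere is at most its average over the neighbours. By the maximum principle it vanishes everywhere.

The same reasoning applies to the limiting distance between one run at time $k$ and another at time $m$, as $k$ and $m$ tend to infinity *independently*. If the two runs are the same, the vanishing of this distance is exactly Cauchy's criterion. The uniqueness argument therefore proves existence and convergence as well.

We need one fact about matrices. A vector is *stochastic* if its entries are nonnegative and sum to one, and a matrix is *column stochastic* if its columns are stochastic. Throughout, $\|v\|\doteq\sum_a|v_a|$.

**Observation:** A column stochastic matrix $S$, square or not, satisfies $\|Sv\|\le\|v\|$ for all $v$, and sends stochastic vectors to stochastic vectors.

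Indeed, $\sum_a\left|\sum_bS_{ab}v_b\right|\le\sum_b|v_b|\sum_aS_{ab}=\|v\|$. If $v\ge0$, then $Sv\ge0$ and equality holds.

### 1.1.2 Related Work

We know of no other proof written for CHM itself. Scalar averaging with fixed boundary values is classical, however, and three approaches to it can be adapted to CHM.

The *spectral* approach is that of Burges and Platt; Javaheri [2026, Section 3] gives a recent scalar version. The *contraction* approach shows either that some power of the iteration matrix has norm below one (Azimzadeh [2017, Theorem 2.5], Vojnovic [2026]), or that a single step contracts a specially weighted norm (Tseng [1990]). The *monotone* approach starts from a subsolution, so that the iterates increase (Doyle and Snell [1984, Exercise 1.2.5]), and handles a general start by trapping it between two monotone runs (see, for example, Gan et al. [2025]). Averaging inequalities in general are studied by Proskurnikov et al. [2019].

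Our ingredients have clear precedents. The $L_1$ estimate, the propagation of a maximum back to the labels, and the use of a stochastic start all appear in Burges and Platt's proof. Doyle and Snell [1984, Section 1.1.5] apply the maximum principle to an asymptotic quantity, namely the probability that a random walk never reaches the boundary. Barles and Souganidis [1991] prove convergence of bounded numerical schemes by applying a comparison principle to their upper and lower limits, and our argument is in that spirit. What we add is the use of the two-run, two-time quantity in Eq. (1.3), which settles convergence, existence and uniqueness together. We have not seen this arrangement elsewhere, although its scalar case may be folklore.

## 1.2 Conditional Harmonic Mixing

A CHM graph is a finite directed graph whose nodes are divided into a labeled set $\mathcal L$ and an unlabeled set $\mathcal U$. Node $i$ has $M_i\ge1$ classes. Each labeled node holds a fixed stochastic vector $Q_i\in\mathbb R^{M_i}$, and each arc $j\to i$ holds a column stochastic $M_i\times M_j$ matrix $P_{ij}$. The *neighbours* of $i$ are the nodes with an arc into $i$. We write $\mathcal I(i)$ for the set of these, and $n(i)$ for their number.

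The graph is *label-connected* if every unlabeled node can be reached by a directed path from a labeled node. In particular, $n(i)\ge1$ for all $i\in\mathcal U$.

### 1.2.1 The Equations and the Update Rule

The CHM equations, for vectors $P_i\in\mathbb R^{M_i}$, are

$$
P_i=Q_i\quad(i\in\mathcal L),\qquad P_i=\frac1{n(i)}\sum_{j\in\mathcal I(i)}P_{ij}P_j\quad(i\in\mathcal U).\tag{1.1}
$$

By a *run* we mean a sequence of Jacobi iterates $x^{(0)},x^{(1)},\dots$, that is,

$$
x_i^{(k)}=Q_i\quad(i\in\mathcal L),\qquad x_i^{(k+1)}=\frac1{n(i)}\sum_{j\in\mathcal I(i)}P_{ij}\,x_j^{(k)}\quad(i\in\mathcal U).\tag{1.2}
$$

The starting vectors $x_i^{(0)}\in\mathbb R^{M_i}$ at the unlabeled nodes are arbitrary and need not be stochastic. These are Eqs. (1.5)–(1.7) of Burges and Platt, with the labeled and unlabeled neighbours gathered into one sum.

## 1.3 Convergence in CHM Models

### 1.3.1 A Simple Model

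Three nodes are enough to show the idea. Let node 3 be the only labeled node, and let the arcs be $3\to1$, $1\to2$ and $2\to1$. For two runs $x$ and $y$, on this graph or any other, define

$$
\delta_i\doteq\lim_{K\to\infty}\ \sup_{k,m\ge K}\big\|x_i^{(k)}-y_i^{(m)}\big\|.\tag{1.3}
$$

The suprema are nonincreasing in $K$, so the limit exists in $[0,\infty]$.

Since no arc increases a norm, the runs are bounded, and the update rule gives $\delta_1\le\frac12(\delta_2+0)$ and $\delta_2\le\delta_1$. Hence $\delta_1=\delta_2=0$, whatever the matrices are. On a general graph, the maximum principle takes the place of this small calculation.

### 1.3.2 The General Proof

**Theorem** (Burges and Platt [2006, Theorem 2])**:** On a label-connected CHM graph, Eq. (1.1) has exactly one solution $P^*$. Every $P_i^*$ is stochastic, and every run converges to $P^*$.

As in the original, the steps are numbered in the manner of Lamport [1995].

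**Proof:** Let $x$ and $y$ be any two runs, possibly equal, and define $\delta$ by Eq. (1.3).

1. **Every $\delta_i$ is finite.**

   1.1 **Proof:** By the Observation, an updated vector has norm at most the average of its neighbours' norms, and the labeled vectors do not change. So $\max_i\|x_i^{(k)}\|$, taken over all nodes, never increases with $k$. The same holds for $y$.

2. **$\delta_i=0$ for $i\in\mathcal L$, and $\delta_i\le\frac1{n(i)}\sum_{j\in\mathcal I(i)}\delta_j$ for $i\in\mathcal U$.**

   2.1 **Proof:** At a labeled node both runs always equal $Q_i$. At an unlabeled node, Eq. (1.2) and the Observation give

$$
\big\|x_i^{(k+1)}-y_i^{(m+1)}\big\|\le\frac1{n(i)}\sum_{j\in\mathcal I(i)}\big\|x_j^{(k)}-y_j^{(m)}\big\|.\tag{1.4}
$$

   Take suprema over $k,m\ge K$, term by term on the right, and let $K\to\infty$.

3. **$\delta_i=0$ for every $i$.**

   3.1 **Proof:** Among the nodes maximizing $\delta$, choose one, $i$, with the shortest directed path from $\mathcal L$. If $i$ were unlabeled, step 2 would force all its neighbours to maximize $\delta$ too. These include its predecessor on that path, contradicting the choice of $i$. So $i$ is labeled, and the maximum is zero.

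4. **All runs converge to one limit $P^*$, which is the only solution and is stochastic.**

   4.1 **Proof:** Step 3 with $y=x$ says that every run is a Cauchy sequence, and so converges. With $y$ arbitrary, it says that all runs have the same limit $P^*$.

   4.2 Letting $k\to\infty$ in Eq. (1.2) shows that $P^*$ is a solution. Any solution is a constant run, and so equals $P^*$.

   4.3 By the Observation, a run started from stochastic vectors stays stochastic. Hence its limit $P^*$ is stochastic at every node. ∎

Some remarks follow.

1. The theorem keeps its full generality. Cycles, rectangular matrices and probabilistic labels are all allowed, and the matrices need not come from any joint distribution.

2. The same proof covers Gauss–Seidel sweeps, in which the nodes are updated one at a time. No single update increases the largest norm, so step 1 stands. Some superscripts on the right of Eqs. (1.2) and (1.4) increase by one, which does not affect the limits taken in steps 2 and 4.

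3. The intermediate results of the original proof become corollaries. Let $N$ have blocks $P_{ij}/n(i)$ for $i,j\in\mathcal U$, with zero blocks where there is no arc. Two runs whose starts differ by $v$ differ by $N^kv$ at time $k$, so the theorem gives $N^k\to0$. It follows that $\rho(N)<1$, that $\mathbf I-N$ is invertible, and that convergence is geometric.

4. Label-connectedness is necessary. Suppose that the updates are defined, but that the set $V$ of nodes unreachable from $\mathcal L$ is nonempty. No arc enters $V$ from outside, so a run that starts at zero on $V$ stays zero there. It cannot share a limit with a stochastic run.

### 1.3.3 Discussion

When adapted to CHM, each approach in Section 1.1.2 needs the Observation or an equivalent, and an argument like step 4.3. The approaches differ in how they use the graph, and in what remains to be done afterwards.

| Approach | Use of the graph | What then gives existence and convergence |
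|---|---|---|
| Spectral | Maximum principle for a complex eigenvector | Inversion of $\mathbf I-N$, and the spectral radius criterion (usually proved by Schur or Jordan form) |
| Contraction | Induction along paths, or construction of weights, to obtain a factor below one | Neumann series or Banach's fixed point theorem |
| Monotone | Maximum principle for two solutions | Construction of a subsolution and a supersolution enclosing the start, two monotone limits, and a squeeze |
| This note | Maximum principle for $\delta$ | Cauchy's criterion, which is the statement $\delta=0$ itself |

The shortest alternative we know is a weighted contraction in the style of Tseng [1990]. Let $d(i)$ be the distance from $\mathcal L$ to $i$, and put $w_i=1-\varepsilon^{d(i)}$, where $0<\varepsilon<1/\max_{i\in\mathcal U}n(i)$. One checks that at each unlabeled node $w_i$ strictly exceeds its average over the neighbours. One then extracts a contraction factor for the norm $\max_{i\in\mathcal U}\|x_i\|/w_i$ and applies Banach's theorem.

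Written out in full, that proof also contains the norm inequality, the predecessor on a shortest path, and Cauchy's criterion. It needs in addition the weights, the new norm, the contraction factor and a geometric series. Here these are replaced by the boundedness of the runs and one passage to the limit. The price is that our proof gives no explicit rate of convergence, which the theorem does not assert.

## 1.4 Conclusions

We have given a self-contained proof of the CHM theorem that is little more than the usual proof of uniqueness. The limiting distance between two runs, observed at independent times, obeys the maximum principle and therefore vanishes. Existence, uniqueness and convergence follow at once, and a stochastic start shows that the solution is stochastic.
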